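# On Optimal Prediction and Likelihood Approximation by Multiresolution Tree-Structured Models for Noisy Matérn Fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multiresolution tree-structured model can be processed by a change-of-resolution Kalman filter in linear time, but it only approximates the spatial process of interest. In this article, we determine, up to constant factors, the smallest loss attainable by Gaussian tree-structured models of a given state dimension or cost. The data are $n$ noisy observations of a multivariate field with Matérn components, the roughest of which has smoothness $\nu$. The sites are quasi-uniform in a fixed cube of dimension $d\ge2$, and cost is the operation count of the filter with dense matrix arithmetic. For state dimensions from a constant up to a small multiple of $n^{(d-1)/d}$, we give matching bounds for the Kullback–Leibler divergence and for the average and largest loss of prediction efficiency at the sites. In the plane, models of cost $\mathcal O(n)$ can be asymptotically as efficient as kriging on average for every $\nu$. They can be so uniformly over the sites if and only if $\nu>1/2$, and they can approach the law of the data in total variation if and only if $\nu>3/4$. The lower bounds hold for all trees. The upper bounds are attained by an explicit model with singular innovations.

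**Key words and phrases:** change-of-resolution Kalman filter, fixed-domain asymptotics, kriging efficiency, state dimension, total variation.

## 1. Introduction

Suppose that a latent spatial process $Y(\cdot)$ with $m$ components is recorded with independent errors at $n$ sites, so that the data are $z_s=Y(s)+\epsilon_s$. Direct evaluation of the kriging predictor or the likelihood takes of the order of $n^3$ operations. Multiresolution tree-structured models avoid this by generating the latent process recursively, from the root of a tree to its leaves. A change-of-resolution Kalman filter then needs only $\mathcal O(n)$ operations. The approach goes back to Chou, Willsky and Nikoukhah (1994) and was adapted to large spatial data sets by Huang, Cressie and Gabrosek (2002). Yue and Zhu (2006) treated multivariate responses and singular variance matrices, and used the filter for likelihood inference as well as prediction.

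Spatial processes are rarely tree-structured, so it matters how much accuracy is given up for this speed. The most visible symptom is a blocky prediction surface, which has motivated overlapping trees (Irving, Fieguth and Willsky (1997)) and averages over trees (Tzeng, Huang and Cressie (2005)). Another remedy is to enlarge the state at each node. Luettgen, Karl, Willsky and Tenney (1993) represented Markov random fields exactly by storing cell boundaries in the states, and Irving and Willsky (2001) compressed states by canonical correlations. The block multi-resolution approximation (Katzfuss (2017) and Katzfuss and Gong (2020)) and the covariances of Chen and Stein (2023) are also tree-structured models with vector states.

Lower bounds are available for related problems. Stein (2014) exposed the limitations of low-rank approximations in Kullback–Leibler divergence, and Burt, Rasmussen and van der Wilk (2020) bounded the rank needed in variational inference. A low-rank model is a tree with one node. For exact elimination on a planar grid, the optimal cost has order $n^{3/2}$ (George (1973) and Hoffman, Martin and Rose (1973)). These results do not say what is possible when the tree and its states are arbitrary and only statistical accuracy is required.

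Here we answer this question for Matérn fields observed with a fixed measurement error variance at quasi-uniform sites in $[0,1)^d$, $d\ge2$. We find the order of the best attainable loss, for prediction at the sites and for the likelihood, in terms of both the state dimension and the cost of the dense filter. Two thresholds in the smoothness $\nu$ follow. At linear cost, prediction can be asymptotically efficient at all sites simultaneously if and only if $\nu>d-3/2$. The total variation distance from the true law can tend to zero if and only if $\nu>(5d-7)/4$. In the plane, the exponential covariance ($\nu=1/2$) fails both conditions and Whittle's covariance ($\nu=1$) meets both.

Section 2 defines the models and the losses. Section 3 treats prediction, and Section 4 treats the likelihood and inference. Section 5 discusses special cases and the scope of the results. The main proofs are in Appendices I–III.

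## 2. Target Process and Tree-Structured Models

### 2.1. Specification and assumptions

Let $D=[0,1)^d$, $d\ge2$, and let $S\subset D$ consist of $n$ sites. We make two assumptions throughout.

**(A1)** For a constant $c_0>0$, any two sites are at least $c_0n^{-1/d}$ apart, and every point of $D$ is within $n^{-1/d}/c_0$ of a site.

**(A2)** The data are $z_s=Y(s)+\epsilon_s\in\mathbb R^m$, $s\in S$. The errors are independent $N(0,\Phi)$ vectors, independent of $Y$, with $\Phi$ fixed and positive definite. The process $Y$ is Gaussian with mean zero and
$$
\operatorname{Cov}(Y(s),Y(t))=\sum_{a=1}^{m_0}B_a\int_{\mathbb R^d}e^{\mathrm i\xi'(s-t)}(\kappa_a^2+|\xi|^2)^{-\nu_a-d/2}\,d\xi, \tag{1}
$$
where $\nu_a,\kappa_a>0$ and the $B_a$ are nonzero positive semi-definite matrices.

Assumption (A1) covers regular grids, including grids with gaps of bounded size. The $B_a$ may be singular, so linear constraints among the latent variables are allowed. We measure all variables in standardized units, so that $\Phi=I_m$, and put
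$$
\nu=\min_a\nu_a,\qquad \alpha=2\nu+d,\qquad h=n^{-1/\alpha}.
$$
Let $y$ and $z$ be the stacked latent values and data. Write $K=\operatorname{Var}(y)$, $\Sigma=K+I$ and $P=N(0,\Sigma)$.

The constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, may depend on $d$, $m$, $c_0$ and the parameters in (A2). They never depend on $n$ or on the approximating model. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\preceq$ denote the operator norm, the Frobenius norm and the positive semi-definite order.

### 2.2. General tree-structured models

A *tree-structured model* consists of a finite rooted tree, a state $u_v\in\mathbb R^{r_v}$ at each node $v$, and a node $v(s)$ for each site, with
$$
u_{\rm root}=w_{\rm root},\qquad u_v=A_vu_{pa(v)}+w_v,\qquad y_s=T_su_{v(s)},\qquad z_s=y_s+\epsilon_s. \tag{2}
$$
Here $pa(v)$ is the parent of $v$, and $A_v$ and $T_s$ are arbitrary nonrandom matrices. The $w_v$ and $\epsilon_s$ are independent normal vectors with mean zero. The variances of the $w_v$ may be singular. Those of the $\epsilon_s$ are positive definite but need not be correct. The tree need not be balanced or respect the geometry of the sites.

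We write $Q=N(0,\Sigma_Q)$ for the law of $z$ under (2), and $K_Q$ for the variance of $y$. Define
$$
\text{width}=\max_vr_v,\qquad \text{cost}=\sum_v(1+r_v)^3.
$$
The filter performs a fixed number of matrix products and pseudo-inversions along each edge. So the cost is the order of its operation count when each node has a bounded number of children and sites, as it does in our construction. The single-source model of Yue and Zhu (2006), with a bounded number of roots and of children per node, has bounded width.

### 2.3. Losses and rates

The kriging predictor of $y$ is $Hz$, where $H=K\Sigma^{-1}$. The filter returns $H_Qz$, where $H_Q=K_Q\Sigma_Q^{-1}$. Under the true model, let $V_s$ be the mean-squared prediction error (MSPE) of kriging at $s$, summed over the $m$ variables, and let $V_s+e_s$ be that of the filter. Write $X_s$ for the rows of a matrix $X$ that belong to $s$, and $X_{ss}$ for the diagonal block. The kriging error has variance $H$ and is independent of $z$, so
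$$
V_s=\operatorname{tr}H_{ss},\qquad e_s=\|(H_Q-H)_s\Sigma^{1/2}\|_F^2. \tag{3}
$$
Lemma 3 in Appendix I shows that $V_s\asymp h^{2\nu}$. Our prediction losses are
$$
\mathcal E_{\rm ave}=\frac{\sum_se_s}{\sum_sV_s},\qquad \mathcal E_{\max}=\max_s\frac{e_s}{V_s}.
$$
The requirement $\mathcal E_{\max}\to0$ is a sitewise version of uniform asymptotic efficiency (Stein (1999)).

For the likelihood we use the divergence $\mathrm{KL}(P,Q)=E_P\log(dP/dQ)$, the total variation distance $\mathrm{TV}$, and the Bhattacharyya distance $\mathrm{Bh}=-\log\int\sqrt{dP\,dQ}$. They satisfy
$$
2\,\mathrm{Bh}\le \mathrm{KL},\qquad 1-e^{-\mathrm{Bh}}\le \mathrm{TV}\le\sqrt{\mathrm{KL}/2}. \tag{4}
$$

All rates are expressed through one number $L\ge1$. Put
$$
\omega=\max(L,h^{-1}),\quad W(L)=\omega^dL^{2d-3},\quad \varepsilon(L)=(h\omega)^{-(4\nu+d)},\quad \Delta(L)=\frac{h^{-d}\varepsilon(L)}{L}.
$$
With $\lambda=n\omega^{-\alpha}\le1$, we have
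$$
\Delta(L)=\frac{\lambda^2\omega^d}{L},\qquad h^{2\nu}\varepsilon(L)=\frac{\lambda^2\omega^d}{n},\qquad nh^{2\nu}=h^{-d}. \tag{5}
$$

## 3. Optimal Prediction by Change-of-Resolution Filters

**Theorem 1.** *Assume* (A1)–(A2).

(i) *For every $A\ge1$ there is a $c>0$ with the following property. If $n\ge1/c$ and $1\le L\le cn^{1/d}$, then every tree-structured model with width at most $AL^{d-1}$, or with cost at most $AW(L)$, satisfies*
$$
\mathcal E_{\rm ave}\ge c\,\varepsilon(L)/L,\qquad \mathcal E_{\max}\ge c\,\varepsilon(L).
$$

(ii) *For $1\le L\le n^{1/d}$ there is a model on the dyadic tree, with the correct measurement error variance, width at most $CL^{d-1}$ and cost at most $C\{n+W(L)\}$, for which*
$$
\mathcal E_{\rm ave}\le C\varepsilon(L)/L,\qquad \mathcal E_{\max}\le C\varepsilon(L).
$$
*At every site, the MSPE reported by its filter differs from $V_s$ by at most $C(h\omega)^{-2\nu}V_s$.*

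Part (i) is proved in Appendix II and part (ii) in Appendix III. For widths $r$ between a large constant and $h^{-(d-1)}$, the best average loss has order $r^{-1/(d-1)}$, while the worst site loses a fixed proportion of its efficiency. Thus $\mathcal E_{\rm ave}\to0$ is attainable with widths $r_n$ if and only if $r_n\to\infty$. Likewise, $\mathcal E_{\max}\to0$ is attainable if and only if $r_n/n^{(d-1)/\alpha}\to\infty$. Below that width, no choice of partition, knots or basis functions removes the local loss of efficiency.

The model in (ii) splits the field into independent components, one for each resolution. Each component is made independent across blocks that are up to $L$ times wider than its range. A state stores the random coefficients that cross the boundaries of its cell and of the cell's children, together with one polynomial that summarizes the coarser components. Coefficients are copied from parent to child without noise, so the innovations are singular, which is the situation addressed by the filter of Yue and Zhu (2006).

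## 4. Likelihood Approximation and Inference

### 4.1. Optimal divergence

**Theorem 2.** *Assume* (A1)–(A2).

(i) *Under the conditions of Theorem* 1 (i), $\mathrm{Bh}(P,Q)\ge c\Delta(L)$.

(ii) *The model of Theorem* 1 (ii) *satisfies* $\mathrm{KL}(P,Q)\le C\Delta(L)$.

The proofs are again in Appendices II and III. By (4), for large $n$ and $C\le r\le cn^{(d-1)/d}$,
$$
\inf_{\text{width}\le r}\mathrm{KL}(P,Q)\asymp\min\Big\{n^{d/\alpha}\,r^{-1/(d-1)},\ \ n^2\,r^{-(4\nu+d+1)/(d-1)}\Big\}.
$$
If $\nu>(d-1)/4$, the solution of $\Delta(L)=1$ is $o(n^{1/d})$. In that case $\mathrm{TV}\to0$ is attainable with widths $r_n$ if and only if
$$
r_n\big/n^{2(d-1)/(4\nu+d+1)}\to\infty. \tag{6}
$$

### 4.2. Models of linear cost

Let $L_n$ solve $W(L_n)=n$. Then $L_n=n^{1/(3d-3)}$ if $\nu\ge d-3/2$, and $L_n=n^{2\nu/\{\alpha(2d-3)\}}$ otherwise.

**Theorem 3.** *Assume* (A1)–(A2), *and let $A$ be a sufficiently large constant. Over tree-structured models of cost at most $An$, the infima of $\mathcal E_{\rm ave}$, $\mathcal E_{\max}$ and $\mathrm{KL}$ have exact orders $\varepsilon(L_n)/L_n$, $\varepsilon(L_n)$ and $\Delta(L_n)$ as $n\to\infty$. One sequence of models attains all three orders. Moreover, among sequences of cost $\mathcal O(n)$:*

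(i) *$\mathcal E_{\rm ave}\to0$ is attainable for every $\nu>0$;*

(ii) *$\mathcal E_{\max}\to0$ is attainable if and only if $\nu>d-3/2$;*

(iii) *$\mathrm{TV}\to0$ is attainable if and only if $\nu>(5d-7)/4$, and every sequence has $\mathrm{TV}\to1$ if $\nu<(5d-7)/4$.*

**Proof.** We have $L_n\to\infty$ and $L_n\le n^{1/(3d-3)}=o(n^{1/d})$. Theorems 1 and 2 therefore apply with $L=L_n$, and their lower bounds hold for every $A$. This gives the three orders and (i).

If $\nu\le d-3/2$, then $L_n\le h^{-1}$, so $\varepsilon(L_n)=1$ and $\Delta(L_n)\ge h^{1-d}\to\infty$. If $\nu>d-3/2$, then $hL_n\to\infty$, so $\varepsilon(L_n)\to0$ and
$$
\Delta(L_n)=n^{(5d-7-4\nu)/(3d-3)}.
$$
Together with (4), this proves (ii) and (iii). ∎

### 4.3. Unknown parameters

Now add a regression mean with coefficients $\beta$. Let $\theta$ collect $\beta$, $\Phi$ and the parameters in (1), and let $P_\theta$ be the law of the data.

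**Theorem 4.** *Assume* (A1). *Let $\theta$ range over a compact set on which the covariance conditions of* (A2) *hold and $\min_a\nu_a\ge\nu_0>(5d-7)/4$. Put $\eta_n=n^{-(4\nu_0-5d+7)/(6d-6)}$. There are tree-structured models $Q_\theta$, with the same means as $P_\theta$ and with cost at most $Cn$, such that*
$$
\sup_\theta \mathrm{TV}(P_\theta,Q_\theta)\le C\eta_n.
$$
*For every prior on this set, the posteriors computed from the exact and the tree-structured likelihoods are at expected total variation distance at most $2C\eta_n$. The expectation is under the exact prior predictive law.*

The proof is at the end of Appendix III. Above the threshold, then, the Matérn experiment is asymptotically equivalent to one whose likelihood the filter evaluates in linear time. The risk of any estimator or test, under a bounded loss, is asymptotically the same in the two experiments. This holds whether or not the parameters can be estimated consistently.

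## 5. Special Cases and Scope

Table 1 evaluates Theorem 3 in the plane.

Table 1. Exact orders of the smallest losses at cost $An$, with $A$ large, when $d=2$.

| $\nu$ | $\mathcal E_{\rm ave}$ | $\mathcal E_{\max}$ | $\mathrm{KL}$ |
|---|---|---|---|
| $1/4$ | $n^{-1/5}$ | $1$ | $n^{3/5}$ |
| $1/2$ | $n^{-1/3}$ | $1$ | $n^{1/3}$ |
| $3/4$ | $n^{-4/7}$ | $n^{-5/21}$ | $1$ |
| $1$ | $n^{-5/6}$ | $n^{-1/2}$ | $n^{-1/3}$ |
| $3/2$ | $n^{-7/5}$ | $n^{-16/15}$ | $n^{-1}$ |

A block multi-resolution approximation with $r_0$ basis functions per region and $J_0$ resolutions has width at most $r_0J_0$, since a state can hold the weights of a region and of all its ancestors. If this product grows only as a power of $\log n$, then $\mathcal E_{\max}$ stays away from zero and $\mathrm{TV}\to1$, however the knots are placed.

The lower bounds also cover latent Gaussian Markov random fields fitted by sparse Cholesky factorization, as in Lindgren, Rue and Lindström (2011). Join two latent coordinates if they are neighbors or enter the same observation. Any elimination order fills this graph to a chordal graph, and a junction tree of that graph gives a model (2) with the cliques as states (Lauritzen (1996)). If the largest clique has size $r$, the factorization takes at least a multiple of $r^3$ operations. For the planar exponential covariance, (6) shows that $\mathrm{TV}\to0$ requires more than any fixed multiple of $n^{6/5}$ operations, whatever the mesh.

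Our results give orders and not constants. They concern prediction at the sampling sites, and the cost counts filtering and not the computation of the model matrices. They are not lower bounds for arbitrary algorithms. In particular, they do not restrict sparse inverse Cholesky approximations (Schäfer, Katzfuss and Owhadi (2021)), wavelet compression with iterative solvers (Harbrecht, Herrmann, Kirchner and Schwab (2021)), or methods that compress the matrices within a node (Ho and Ying (2016)).

## Appendix I. Multiresolution Decomposition

A *cell of resolution $j$* is a half-open dyadic subcube of $D$ of side $2^{-j}$. The first lemma uses the finite range decomposition of Bauerschmidt (2013).

**Lemma 1.** *There are finite families $\mathcal F_{ji}$, $j\ge0$, $i\ge1$, of smooth functions from $D$ to $\mathbb R^m$, called layers, with the following properties.*

(i) $\operatorname{Cov}(Y(s),Y(t))=\sum_{j,i}\sum_{\phi\in\mathcal F_{ji}}\phi(s)\phi(t)'$.

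(ii) *Each $\phi\in\mathcal F_{ji}$ vanishes outside a nonempty set $U_\phi=D\cap2^{-j}(u+[-1,2)^d)$, where $u\in\mathbb Z^d$ is different for different members of the layer.*

(iii) *For every multi-index $k$ and every $N$, $\sup|\partial^k\phi|\le C_{k,N}\,i^{-N}2^{j(|k|-\nu)}$.*

**Proof.** First take one scalar term of (1), with parameters $\nu$ and $\kappa$. Let $\varphi\ne0$ be a real, even Schwartz function whose Fourier transform is supported in $[-1/2,1/2]$. By scaling,
$$
(\kappa^2+|\xi|^2)^{-\alpha/2}=C\int_0^\infty t^{\alpha-1}\varphi\big(t\sqrt{\kappa^2+|\xi|^2}\big)^2dt.
$$
Let $\chi(b,\cdot)$ be the inverse Fourier transform of $\xi\mapsto\varphi(\sqrt{b^2+|\xi|^2})$. Then $\chi$ is a real Schwartz function on $\mathbb R^{d+1}$. For complex $\xi$ we have $|\operatorname{Im}\sqrt{b^2+\xi'\xi}|\le|\operatorname{Im}\xi|$, so the Paley–Wiener theorem gives $\chi(b,x)=0$ for $|x|>1/2$. The covariance between $x_1$ and $x_2$ is a constant multiple of
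$$
\int_0^\infty\!\!\int_{\mathbb R^d} t^{\alpha-1-2d}\chi\Big(\kappa t,\frac{x_1-x}{t}\Big)\chi\Big(\kappa t,\frac{x_2-x}{t}\Big)dx\,dt.
$$
Split the integral by writing $t=2^{-j}\tau$ and $x=2^{-j}(u+\zeta)$, with $j\in\mathbb Z$, $u\in\mathbb Z^d$ and $(\tau,\zeta)\in[1/2,1]\times[0,1]^d$. The piece $(j,u)$ equals
$$
2^{-2\nu j}\int \chi_j(2^jx_1-u;\tau,\zeta)\,\chi_j(2^jx_2-u;\tau,\zeta)\,d\tau\,d\zeta,
$$
where $\chi_j(x;\tau,\zeta)=\tau^{(\alpha-1-2d)/2}\chi(\kappa2^{-j}\tau,(x-\zeta)/\tau)$. This function vanishes unless $x\in[-1/2,3/2]^d$. Each of its derivatives is bounded uniformly in $j\ge0$, and decays faster than every power of $2^{j}$ as $j\to-\infty$.

Expand $\chi_j(x;\cdot)$ in the orthonormal tensor Legendre basis, ordered by degree. By smoothness on the closed box, the $i$th coefficient and all its $x$-derivatives decay faster than every power of $i$, with the same uniformity in $j$. Parseval's identity now yields the layers with $j\ge0$.

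For each $j<0$, at most $3^d$ values of $u$ contribute on $D$. Enumerate the resulting functions in order of $|j|+i$, and treat each as a further layer of resolution 0. They satisfy (iii). For the full model (1), multiply by the columns of $B_a^{1/2}$, interleave the finitely many sequences, and use $\nu_a\ge\nu$. ∎

Each layer has $\mathcal O(2^{jd})$ members, and each point of $D$ lies in at most $3^d$ of its sets $U_\phi$. From now on, fix an integer $p\ge(d+2)(\alpha+1)$ and put
$$
N=4p,\qquad \lambda_j=n2^{-\alpha j}.
$$
Let $J\ge0$ be the least integer with $3\sqrt d\,2^{-J}<c_0n^{-1/d}$, so that $2^{Jd}\asymp n$. Identify functions with their vectors of values on $S$, and let $K_{ji}=\sum_{\phi\in\mathcal F_{ji}}\phi\phi'$. For $j\ge J$, each $U_\phi$ contains at most one site. Hence $K_\infty=\sum_{j\ge J}\sum_iK_{ji}$ is block diagonal over the sites, and $\|K_\infty\|\lesssim\lambda_J$.

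For $j\le J$, call a matrix *$j$-local of size $\sigma$* if its entries are $\mathcal O(\sigma2^{jd}/n)$ and vanish between sites more than $3\sqrt d\,2^{-j}$ apart. Such a matrix $X$ has $\mathcal O(n2^{-jd})$ nonzero entries in each row and column, so
$$
\|X\|\lesssim\sigma,\qquad \|X_s\|_F^2\lesssim\sigma^22^{jd}/n. \tag{7}
$$
For example, $K_{ji}$ is $j$-local of size $i^{-2N}\lambda_j$.

Let $\Pi_l$ be the orthogonal projection of $\mathbb R^{nm}$ onto the vectors that agree with a polynomial of degree less than $p$ on each cell of resolution $l$. The ranges are nested, $\operatorname{rank}\Pi_l\lesssim2^{ld}$, and $\Pi_l=I$ for $l\ge J$. With empty sums taken as zero, define
$$
\Gamma_{ji}(k)=i^{-2N}\lambda_j\sum_{l=k}^J2^{-(2p-1)(l-j)}\Pi_l,\qquad \Psi=\sum_{l=0}^J\lambda_l\Pi_l.
$$

**Lemma 2.** *Let $j<J$ and $k\ge j$.*

(i) *For $l\le J$, $\Pi_l$ is $l$-local of size 1.*

(ii) *For $\phi\in\mathcal F_{ji}$, the vector $(I-\Pi_k)\phi$ vanishes outside $U_\phi$ and has entries $\mathcal O(i^{-N}2^{-\nu j}2^{-p(k-j)})$.*

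(iii) *$(I-\Pi_k)K_{ji}(I-\Pi_k)\preceq C\Gamma_{ji}(k)$ and $K_{ji}\preceq C\Gamma_{ji}(j)$. Also $K_\infty+\sum_{j<J}\sum_i\Gamma_{ji}(j)\preceq C\Psi$.*

**Proof.** (i) On a cell, a polynomial of degree less than $p$ exceeds half its maximum modulus on a subcube of proportional side. If $n2^{-ld}$ is larger than a constant, (A1) places at least $cn2^{-ld}$ sites in that subcube. So the diagonal entries of $\Pi_l$, and hence all its entries, are $\mathcal O(2^{ld}/n)$. For the remaining $l\le J$, this bound holds because the entries are at most 1.

(ii) By (i), $\Pi_k$ is bounded in the maximum norm. It acts cell by cell and reproduces polynomials, so Taylor's theorem applies.

(iii) Let $D_l=\Pi_{l+1}-\Pi_l$. By the Cauchy–Schwarz inequality,
$$
(I-\Pi_k)K_{ji}(I-\Pi_k)\preceq2\sum_{l=k}^{J-1}2^{l-j}D_lK_{ji}D_l.
$$
By (ii) and (7), $D_lK_{ji}D_l\preceq Ci^{-2N}\lambda_j2^{-2p(l-j)}\Pi_{l+1}$. This gives the first claim. The second follows by taking $k=j$ and using $\Pi_jK_{ji}\Pi_j\preceq Ci^{-2N}\lambda_j\Pi_j$. The third is a geometric sum, since $2p-1>\alpha$. ∎

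**Lemma 3.** *If $0\preceq K^*\preceq C\Psi$, the diagonal entries of $K^*(I+K^*)^{-1}$ are $\mathcal O(h^{2\nu})$. Moreover, $V_s\asymp h^{2\nu}$ uniformly in $s$.*

**Proof.** Let $l_0=\min\{J,\lfloor\log_2h^{-1}\rfloor\}$. The map $X\mapsto X(I+X)^{-1}$ is monotone and the $\Pi_l$ are nested, so
$$
K^*(I+K^*)^{-1}\preceq\Pi_{l_0}+C\sum_{l_0<l\le J}\lambda_l\Pi_l.
$$
Lemma 2 (i) gives the first claim. Since $K\preceq C\Psi$ by Lemma 2 (iii), we get $V_s\lesssim h^{2\nu}$.

For the lower bound, choose $a$ with $\nu_a=\nu$ and $b\ne0$ with $bb'\preceq B_a$. Let $\psi(x)=h^\nu\psi_0((x-s)/h)$, where $\psi_0$ is smooth, has compact support and equals 1 at the origin. Then $\int|\hat\psi|^2(\kappa_a^2+|\xi|^2)^{\alpha/2}d\xi\lesssim1$. The Cauchy–Schwarz inequality in (1) gives $K\succeq ww'$, where $w=(c\psi(t)b)_{t\in S}$ and $c$ is small. As $|w|^2\lesssim nh^\alpha=1$, we obtain $H\succeq ww'/(1+|w|^2)$ and $V_s\gtrsim h^{2\nu}$. ∎

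## Appendix II. Lower Bounds for Arbitrary Trees

Lemma 4 shows that a tree-structured model has low rank across certain divisions of the sites. Lemma 5 shows that one such division has a long interface. These two steps adapt the separator and isoperimetric arguments familiar from sparse elimination. Lemma 6 shows that the true covariance has a nonnegligible singular value at each piece of the interface, however irregular the division is.

**Lemma 4.** *For any model* (2) *and any $n_1\ge1$, there is a set $\mathcal N$ of at most $n/n_1$ nodes, and a partition of $S$ into groups of at most $n_1$ sites, with the following property. Each of $\Sigma_Q$ and $H_Q$ is block diagonal over the groups, up to a matrix of rank at most $\rho=\sum_{v\in\mathcal N}r_v$.*

**Proof.** Take a deepest node whose subtree carries at least $n_1$ sites, put it in $\mathcal N$, delete its subtree, and repeat. There are at most $n/n_1$ steps. Each component of the original tree minus $\mathcal N$ carries fewer than $n_1$ sites, and these form one group. Each site attached to a node of $\mathcal N$ forms a group by itself.

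By the Markov property, the groups are independent given $\{u_v:v\in\mathcal N\}$. Hence the conditional variance $\Sigma_0$ of $z$ is block diagonal and positive definite, and $\Sigma_Q-\Sigma_0$ has rank at most $\rho$. So does $\Sigma_Q^{-1}-\Sigma_0^{-1}$. Finally, $H_Q=I-\Phi_Q\Sigma_Q^{-1}$, where the error variance $\Phi_Q$ is block diagonal over the sites. ∎

A *pair* is the union of two cells of side $\delta$ that share a face.

**Lemma 5.** *There is a $c_1>0$ with the following property. Let $\ell\ge1$, $\ell\delta\le c_1$ and $n\delta^d\ge1/c_1$. Suppose $S$ is partitioned into groups of at most $n(\ell\delta)^d$ sites. Then there is a union of groups $S_1$ such that at least $c_1\delta^{-d}/\ell$ pairs each contain at least $c_1n\delta^d$ sites of $S_1$ and at least $c_1n\delta^d$ sites of $S_2=S\setminus S_1$.*

**Proof.** Every cell contains $\asymp n\delta^d$ sites. Say that a group owns a cell if it holds more than half of the cell's sites. Put cells with a common owner in one class, and let each unowned cell be a class by itself. Every class has at most $C\ell^d\le\delta^{-d}/2$ cells.

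A set of $k$ vertices in a cubic grid, comprising at most half of the grid, has at least $k^{1-1/d}$ boundary edges (Bollobás and Leader (1991)). Summing over the classes, at least $c\delta^{-d}/\ell$ pairs have their cells in different classes. In such a pair no group owns both cells. So the fractions $\pi_g$ of the pair's sites held by the groups satisfy $\max_g\pi_g\le1-c$.

Assign independent fair signs $\varsigma_g$ to the groups, and let $S_1$ be the union of the positive groups. For one such pair, let $x=\sum_g\varsigma_g\pi_g$. Then $Ex^2\le1-c$, so $x^2\le1-c/2$ with probability at least $c/2$. On that event, both fractions $(1\pm x)/2$ are at least $c/8$. Some choice of signs achieves at least the expected number of these events. ∎

Call a unit vector in $\mathbb R^{nm}$ a *contrast* on a pair if it vanishes outside the pair and is orthogonal to all $\mathbb R^m$-valued polynomials of degree less than $p$.

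**Lemma 6.** *There is a $c_2>0$ with the following property. Let $\delta\le c_2$ and $n\delta^d\ge1/c_2$, and let a pair contain at least $c_1n\delta^d$ sites from each of two sets $S_1$ and $S_2$. Then there are contrasts $f$ and $g$ on the pair, supported in $S_1$ and $S_2$ respectively, with $f'Kg\ge c_2n\delta^\alpha$.*

**Proof.** Choose a unit vector $b$ with $b'B_ab>0$ for some $a$ with $\nu_a=\nu$. We use contrasts whose values are multiples of $b$. The spectral density $\varrho$ of $b'Y$ satisfies $\varrho(\xi)\lesssim|\xi|^{-\alpha}$ and $|\xi|^\alpha\varrho(\xi)\to c_*>0$ as $|\xi|\to\infty$.

Let $\mathcal P$ be the space of scalar polynomials of degree less than $p$. For finitely supported signed measures $\mu,\tilde\mu$ that annihilate $\mathcal P$,
$$
\iint k_\nu(x-\tilde x)\,d\mu(x)\,d\tilde\mu(\tilde x)=c_*\int\hat\mu\,\overline{\hat{\tilde\mu}}\,|\xi|^{-\alpha}d\xi. \tag{8}
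$$
Here $k_\nu(x)$ is a nonzero multiple of $|x|^{2\nu}$, or of $|x|^{2\nu}\log|x|$ when $\nu$ is an integer (Wendland (2005, Chap. 8)).

Suppose the lemma is false. Then there is a sequence of configurations with $\delta\to0$, $n\delta^d\to\infty$ and $\sup_{f,g}|f'Kg|=o(n\delta^\alpha)$. Rescale each pair to $[0,2]\times[0,1]^{d-1}$. For $a=1,2$, let $\mu_{a,n}$ put mass $(n\delta^d)^{-1}$ at each rescaled site of $S_a$ in the pair. Along a subsequence, $\mu_{a,n}\to\mu_a$ weakly. Each limit has mass at least $c_1$ and, by (A1), a bounded density.

We claim that there are continuous functions $F_a$, orthogonal to $\mathcal P$ in $L^2(\mu_a)$, with
$$
\iint k_\nu(x-\tilde x)F_1(x)F_2(\tilde x)\,d\mu_1(x)\,d\mu_2(\tilde x)\ne0. \tag{9}
$$
Otherwise the operator from $L^2(\mu_2)$ to $L^2(\mu_1)$ with kernel $k_\nu(x-\tilde x)$ has rank less than $k=2\dim\mathcal P+1$. Then $\det[k_\nu(x_i-\tilde x_j)]_{i,j\le k}$ vanishes on a set of positive Lebesgue measure. This determinant is real analytic where $x_i\ne\tilde x_j$ for all $i,j$. That set is open, dense and, because $d\ge2$, connected. By analyticity and continuity, the determinant vanishes identically. Thus every matrix $[k_\nu(x_i-x_j)]$ has rank less than $k$. But for distinct points, (8) shows that this matrix is positive definite on a subspace of codimension at most $\dim\mathcal P$. Taking many points gives a contradiction, and (9) follows.

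Let $F_{a,n}$ be the residual of $F_a$ after projection on $\mathcal P$ in $L^2(\mu_{a,n})$. The Gram matrices of $\mathcal P$ converge to nonsingular limits, so $F_{a,n}\to F_a$ uniformly. Let $f$ and $g$ have values $(n\delta^d)^{-1/2}F_{a,n}\,b$ on the two sets of sites. Their norms have positive limits, and
$$
\frac{f'Kg}{n\delta^\alpha}=\int\widehat{F_{1,n}\mu_{1,n}}\ \overline{\widehat{F_{2,n}\mu_{2,n}}}\ \delta^{-\alpha}\varrho(\xi/\delta)\,d\xi .
$$
Both transforms are $\mathcal O(\min(1,|\xi|^p))$. By dominated convergence, replacing $\delta^{-\alpha}\varrho(\xi/\delta)$ by $c_*|\xi|^{-\alpha}$ changes the integral by $o(1)$. By (8) and weak convergence, it therefore tends to the nonzero number in (9). This contradicts the choice of the sequence. ∎

**Proof of Theorems 1 (i) and 2 (i).** Let $t$ be a large constant, to be chosen. Put $\ell=tL$, and let $\delta$ be the dyadic number with $1/2<t^2\omega\delta\le1$. Then $\ell\delta\le1/t$ and $\lambda_*=n\delta^\alpha\le1$. Once $t$ is fixed, $n\delta^d$ is as large as needed if the constant $c$ of the theorem is small. Apply Lemma 4 with $n_1=n(\ell\delta)^d$, and then Lemmas 5 and 6.

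*Localization.* Let $f$ be a contrast on a pair, and let $d_s$ be the distance from $s$ to that pair. We have $\sum_s|f_s|\lesssim(n\delta^d)^{1/2}$. By Lemma 1 and Taylor's theorem, the layers of resolution $j$ contribute
$$
\mathcal O\big((n\delta^d)^{1/2}\,2^{-2\nu j}\min\{1,(2^j\delta)^p\}\big)
$$
to $(Kf)_s$. They contribute nothing if $d_s>3\sqrt d\,2^{-j}$. Since $p\ge2\nu+d+1$, summation over $j$ gives
$$
|(Kf)_s|\lesssim\lambda_*(n\delta^d)^{-1/2}(1+d_s/\delta)^{-d-1}. \tag{10}
$$

From the pairs of Lemma 5, select a maximal family at mutual distances at least $\tau\delta$. Let $M$ be its size, and let $F$ and $G$ have as columns the contrasts $f_k$ and $g_k$ of Lemma 6. These $2M$ columns are orthonormal. The diagonal entries of $F'\Sigma G=F'KG$ are at least $c_2\lambda_*$. By (10), its off-diagonal absolute row and column sums are $\mathcal O(\lambda_*/\tau)$. For a large constant $\tau$ that does not depend on $t$, it follows that
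$$
M\ge c_3\delta^{-d}/\ell,\qquad\text{all singular values of }F'\Sigma G\text{ are at least }c_3\lambda_*. \tag{11}
$$
Bounding the row and column sums of $KF$ and $KG$ by (10) also gives
$$
\|\Sigma F\|+\|\Sigma G\|\lesssim1,\qquad \sum_s|(\Sigma f_k)_s|\lesssim(n\delta^d)^{1/2}. \tag{12}
$$

*Rank.* We have $|\mathcal N|\le(\ell\delta)^{-d}$. Under the width condition,
$$
\rho\le AL^{d-1}(\ell\delta)^{-d}=At^{1-d}\,\delta^{-d}/\ell.
$$
Under the cost condition, Hölder's inequality gives
$$
\rho\le|\mathcal N|^{2/3}\{AW(L)\}^{1/3}\le A^{1/3}t^{-2d/3}\,\delta^{-d}/\ell.
$$
Fix $t$ so large that $\rho\le M/4$ in either case. From here on constants may depend on $A$. Then $\delta\asymp1/\omega$, $\lambda_*\asymp\lambda$ and, by (5), $M\lambda_*^2\gtrsim\Delta(L)$.

*Likelihood.* Let $\Omega_P$ and $\Omega_Q$ be the variances of $(F'z,G'z)$ under $P$ and $Q$. By (12), $I\preceq\Omega_P\preceq CI$. Since $S_1$ is a union of groups, $F'\Sigma_QG$ has rank at most $\rho$. By (11), the off-diagonal block of $\Omega_Q-\Omega_P$ has at least $M/2$ singular values of at least $c_3\lambda_*$. Hence at least $M/2$ eigenvalues $x_k$ of $\Omega_P^{-1/2}(\Omega_Q-\Omega_P)\Omega_P^{-1/2}$ satisfy $|x_k|\ge c\lambda_*$. Passing to a statistic cannot increase $\mathrm{Bh}$, so
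$$
\mathrm{Bh}(P,Q)\ge\frac14\sum_k\log\Big\{1+\frac{x_k^2}{4(1+x_k)}\Big\}\gtrsim M\lambda_*^2\gtrsim\Delta(L).
$$

*Prediction.* Let $I_1$ be the coordinate projection on $S_1$, and let $X=H_Q-H$. From $H=I-\Sigma^{-1}$, $I_1F=F$ and $I_1G=0$, we get
$$
F'\Sigma(HI_1-I_1H)\Sigma G=-F'\Sigma G.
$$
By Lemma 4, $H_QI_1-I_1H_Q$ has rank at most $2\rho\le M/2$. Thus (11) and (12) yield
$$
M\lambda_*^2\lesssim\|F'\Sigma(XI_1-I_1X)\Sigma G\|_F^2\lesssim\|F'\Sigma X\|_F^2+\|F'\Sigma I_1X\|_F^2.
$$
By the first part of (12), the right side is $\mathcal O(\|X\|_F^2)$. By the second part, it is also $\mathcal O(Mn\delta^d\max_s\|X_s\|_F^2)$. Since $\Sigma\succeq I$, (3) gives $e_s\ge\|X_s\|_F^2$. Therefore
$$
\sum_se_s\gtrsim\Delta(L),\qquad \max_se_s\gtrsim\lambda^2\omega^d/n.
$$
Lemma 3 and (5) complete the proof. ∎

## Appendix III. Construction of an Optimal Model

Let $2^{j_0}\le\omega<2^{j_0+1}$, so that $\lambda_{j_0}\asymp\lambda$. Put
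$$
L_j=L\,2^{-\alpha\max(j-j_0,0)},\qquad L_{ji}=L_j\,i^{-4}.
$$
A layer with $j<J$ is *retained* if $L_{ji}\ge1$. For such a layer, let
$$
q=\lfloor\log_2L_{ji}\rfloor,\qquad j^-=\max(j-q,0),\qquad j^+=j+\lfloor q/d\rfloor,
$$
$$
\bar K_{ji}=\Pi_{j^+}K_{ji}\Pi_{j^+},\qquad \tilde K_{ji}=\sum_RI_R\bar K_{ji}I_R.
$$
The last sum is over the cells $R$ of resolution $j^-$, and $I_R$ is the coordinate projection on $R$. For the other layers with $j<J$, set $j^+=j$ and $\bar K_{ji}=\tilde K_{ji}=0$. The model is
$$
K_Q=K_\infty+\sum_{j<J}\sum_i\big\{\tilde K_{ji}+\Gamma_{ji}(j^+)\big\},\qquad \Sigma_Q=K_Q+I. \tag{13}
$$
The terms $\Gamma_{ji}$ compensate for the variance that was discarded, in the spirit of Bebendorf and Hackbusch (2007). The passing of a polynomial down the tree, used in the next proof, is borrowed from the fast multipole method (Greengard and Rokhlin (1987)).

**Lemma 7.** *The covariance* (13) *has a representation* (2) *on the dyadic tree of depth $J$, with width $\mathcal O(L^{d-1})$ and cost $\mathcal O(n+W(L))$. Moreover, $K\preceq CK_Q$ and $K_Q\preceq C\Psi$.*

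**Proof.** A retained layer contributes the field $\sum_R\sum_\phi\eta_{\phi,R}\,I_R\Pi_{j^+}\phi$, with independent standard normal coefficients $\eta_{\phi,R}$. Call the cells of resolution $\min(j^+,J)$ that lie in $U_\phi\cap R$ the terminal cells of $\eta_{\phi,R}$. Store this coefficient on the smallest subtree that connects its terminal cells. It is generated at the top of that subtree and copied downward.

Each node also stores one $\mathbb R^m$-valued polynomial of degree less than $p$. It is the sum of three parts:

- the polynomial of the parent;
- the polynomials representing $\eta_{\phi,R}\Pi_{j^+}\phi$ on the cell, for all coefficients terminal there;
- an independent normal polynomial that supplies the cell's block of the multiple of $\Pi_l$ in (13), where $l$ is the cell's resolution.

At a leaf, an independent constant supplies the block of $K_\infty$. Each site is attached to its leaf, and $y_s$ is the value of the leaf polynomial at $s$. This is a model (2) with latent variance $K_Q$. It has $\mathcal O(n)$ nodes, and the polynomials use $\mathcal O(1)$ coordinates per node.

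A retained layer uses only nodes of resolution $l\in[j^-,j^+]$. If $l\ge j$, it uses at most $3^d$ coordinates per node. If $l<j$, a coefficient is stored at a cell only when $U_\phi$ meets one of its children without being contained in that child. There are $\mathcal O(2^{(j-l)(d-1)})$ such coefficients.

For fixed $i$ and $l$, only layers with $|j-l|\le\log_2(L/i^4)$ contribute, and together they use $\mathcal O((L/i^4)^{d-1})$ coordinates. Summing over $i$ bounds the width.

For one layer, the sum over all nodes of the cubed number of coordinates is at most a multiple of
$$
\sum_{l=j^-}^j2^{ld}2^{3(j-l)(d-1)}+\sum_{l=j}^{j^+}2^{ld}\lesssim2^{jd}L_{ji}^{2d-3}.
$$
Since $2d-3\ge1$ and $\alpha>d$, Minkowski's inequality gives
$$
\text{cost}^{1/3}\lesssim n^{1/3}+\sum_{j,i}\big(2^{jd}L_{ji}^{2d-3}\big)^{1/3}\lesssim n^{1/3}+W(L)^{1/3}.
$$

Each $U_\phi$ meets at most $3^d$ cells of resolution $j^-$, so $\bar K_{ji}\preceq3^d\tilde K_{ji}$. Lemma 2 (iii) then gives $K_{ji}\preceq C\{\tilde K_{ji}+\Gamma_{ji}(j^+)\}$ for every layer with $j<J$, and hence $K\preceq CK_Q$. Finally, $\Pi_{j^+}$ and the $I_R$ commute with $\Gamma_{ji}(j)$. So $\tilde K_{ji}\preceq C\Gamma_{ji}(j)$, and $K_Q\preceq C\Psi$. ∎

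Write $E=K_Q-K=\sum_{j<J}E_j$, where $E_j=\sum_i\{\tilde K_{ji}+\Gamma_{ji}(j^+)-K_{ji}\}$. Define
$$
\sigma_j=\begin{cases}\lambda_{j_0}2^{j-j_0}&\text{if }L\ge h^{-1}\text{ and }j\le j_0,\\ \lambda_j&\text{otherwise.}\end{cases}
$$
Let $\gamma=d/(2\alpha)<1$, and let $\|X\|_\gamma^\gamma$ be the sum of the $\gamma$th powers of the singular values of $X$. This quantity is subadditive in $X$ (McCarthy (1967)).

**Lemma 8.** *The entries of $E_j$ are $\mathcal O(\sigma_j2^{jd}/n)$, and*
$$
\|E_j\|\lesssim\sigma_j,\qquad \|(E_j)_s\|_F^2\lesssim\frac{\sigma_j^22^{jd}}{n},\qquad \|E_j\|_F^2\lesssim\frac{\sigma_j^22^{jd}}{L_j},\qquad \|E_j\|_\gamma^\gamma\lesssim\frac{\sigma_j^\gamma2^{jd}}{L_j}.
$$

**Proof.** First consider $\tilde K_{ji}-\bar K_{ji}$. It is $j$-local of size $i^{-2N}\lambda_j$. Only those $\phi$ whose sets $U_\phi$ meet several cells of resolution $j^-$ contribute, so its rank is $\mathcal O(i^42^{jd}/L_j)$. It vanishes if $L_{ji}\ge2^j$. Hence, when $L\ge h^{-1}$ and $j\le j_0$, it is nonzero only if $i^4>2^{j_0-j}$, and then $i^{-N}\lambda_j\le\sigma_j$. In all cases it is $j$-local of size $i^{-N}\sigma_j$.

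Next consider $\bar K_{ji}-K_{ji}+\Gamma_{ji}(j^+)$. For every layer, $2^{-(j^+-j)}\lesssim\min(1,L_{ji}^{-1})^{1/d}$. By Lemma 2, this matrix is a sum over $j\le l\le J$ of $l$-local matrices of rank $\mathcal O(2^{ld})$ and size
$$
i^{-N}\lambda_j\min(1,L_j^{-1})^{p/d}\,2^{-(p-1)(l-j)}\le i^{-N}\sigma_j\min(1,L_j^{-1})^{1/\gamma}\,2^{-(p-1)(l-j)}.
$$
The inequality uses $p/d\ge\alpha+1+1/\gamma$. It also uses $\lambda_jL^{-\alpha-1}\le\sigma_j$ when $L\ge h^{-1}$ and $j\le j_0$.

To each of these matrices apply (7) and the bounds
$$
\|X\|_F^2\le\operatorname{rank}(X)\|X\|^2,\qquad \|X\|_\gamma^\gamma\le\operatorname{rank}(X)\|X\|^\gamma.
$$
Then sum over $i$ and $l$ by the triangle inequality or by subadditivity. All the sums converge, because $N\gamma>5$ and $(p-1)\gamma>d$. ∎

**Proof of Theorems 1 (ii) and 2 (ii).** Lemma 7 gives the width and the cost. It also shows that the eigenvalues $x_k$ of $\Sigma^{-1/2}E\Sigma^{-1/2}$ satisfy $1+x_k\ge c$. Since $H_Q-H=\Sigma^{-1}-\Sigma_Q^{-1}$ and $\Sigma\succeq I$,
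$$
\mathrm{KL}(P,Q)=\frac12\sum_k\Big\{\log(1+x_k)-\frac{x_k}{1+x_k}\Big\},\qquad \sum_se_s\le\sum_k\Big(\frac{x_k}{1+x_k}\Big)^2.
$$
Both are at most $C\sum_k\min(x_k^2,|x_k|^\gamma)$. In decreasing order, the $|x_k|$ are bounded by the singular values $s_k(E)$. For any splitting $E=E^{(1)}+E^{(2)}$, Weyl's inequality gives $s_{2k-1}(E)\le s_k(E^{(1)})+s_k(E^{(2)})$. Hence
$$
\mathrm{KL}(P,Q)+\sum_se_s\lesssim\|E^{(1)}\|_\gamma^\gamma+\|E^{(2)}\|_F^2. \tag{14}
$$
By Lemma 8 and (5),
$$
\sum_{j>j_0}\|E_j\|_F\lesssim\Delta(L)^{1/2}\sum_{j>j_0}2^{-\nu(j-j_0)}\lesssim\Delta(L)^{1/2}.
$$
If $L\ge h^{-1}$, the sum over $j\le j_0$ obeys the same bound, and we take $E^{(1)}=0$. If $L<h^{-1}$, then $\lambda=1$, and we take $E^{(1)}=\sum_{j\le j_0}E_j$, for which
$$
\|E^{(1)}\|_\gamma^\gamma\lesssim L^{-1}\sum_{j\le j_0}2^{(j_0-j)d/2}2^{jd}\lesssim\Delta(L).
$$
Thus (14) is $\mathcal O(\Delta(L))$ in both cases. This proves Theorem 2 (ii) and, by Lemma 3, the bound on $\mathcal E_{\rm ave}$.

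It remains to treat individual sites. The MSPE reported by the filter is $\operatorname{tr}(H_Q)_{ss}$, which is $\mathcal O(h^{2\nu})$ by Lemmas 3 and 7. The true error variance of the filter is
$$
(I-H_Q)K(I-H_Q)+H_Q^2\preceq C\big\{(I-H_Q)K_Q(I-H_Q)+H_Q^2\big\}=CH_Q.
$$
This proves both sitewise claims when $L<h^{-1}$, since then $h\omega=1$.

Now let $L\ge h^{-1}$. Summing Lemma 8 over $j$ shows that $\|E\|\lesssim\lambda$, that $\|E_s\|_F^2\lesssim\lambda^2\omega^d/n$, and that the entries of $E$ are $\mathcal O(\lambda\omega^d/n)$. Because $H^2\preceq H$ and $H_Q^2\preceq H_Q$,
$$
\|H_s\|_F^2+\|(H_Q)_s\|_F^2\lesssim h^{2\nu}\le\omega^d/n.
$$
We have $H_Q-H=(I-H)E\Sigma_Q^{-1}$, and $\|\Sigma_Q^{-1}\Sigma^{1/2}\|\lesssim1$ by Lemma 7. Therefore
$$
e_s\lesssim\|E_s\|_F^2+\|H_s\|_F^2\|E\|^2\lesssim\lambda^2\omega^d/n=h^{2\nu}\varepsilon(L).
$$
Similarly, expanding $H_Q-H=(I-H)E(I-H_Q)$ into four terms gives
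$$
|\operatorname{tr}(H_Q-H)_{ss}|\lesssim\lambda\omega^d/n=(h\omega)^{-2\nu}h^{2\nu}.
$$
Lemma 3 completes the proof. ∎

**Proof of Theorem 4.** Adding the same mean to both laws does not change their divergence. After standardization by $\Phi^{-1/2}$, the functions in Lemma 1 are continuous in $\theta$. They satisfy Lemma 1 (iii) with $\nu_0$ in place of $\nu$, uniformly on the compact parameter set. The bounds on the cost and on $\mathrm{KL}$ used the true covariance only through Lemma 1.

Carry out the construction with $\nu_0$ in place of $\nu$ and $L=n^{1/(3d-3)}$. The resulting $Q_\theta$ is continuous in $\theta$, has cost $\mathcal O(n)$, and satisfies $\mathrm{KL}(P_\theta,Q_\theta)\lesssim\eta_n^2$ uniformly. The first claim follows from (4).

The two joint laws of $(\theta,z)$ are then within $C\eta_n$ in total variation, and so are the two marginal laws of $z$. By the triangle inequality, the expected distance between the posteriors is at most the sum of these two distances. ∎
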